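# Optimism plus the realizable rate: proper learning at every noise level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an arbitrary set of classifiers with a binary loss, and learning algorithms that may be randomized but must return a member of this set. The *optimism* of a distribution is the least risk minus the expected least training error. We prove that for every sample size $\ell$ and every bound $\tau$ on the least risk, the minimax expected excess risk equals, up to absolute constant factors, the largest optimism at that noise level plus the minimax risk of the noiseless problem. Distributions are finitely supported. The only assumption on the classifiers is a nondegeneracy condition, which holds for every binary class with at least three members. For each such class of VC dimension $d\leqslant\ell$, we also show that every empirical risk minimizer is optimal among proper algorithms, up to a constant factor, once $\tau\geqslant C_0\,d\ln^2(2e\ell/d)/\ell$. All bounds are in expectation, and the algorithms are not claimed to be efficient.

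---

Let $\mathcal Z$ be a set of objects and $A$ a set of classifiers. Let $I(a,x)\in\{0,1\}$ indicate that $a$ errs on $x$, with $I$ not identically one. For a finitely supported distribution $P$ put $R_P(a)=\sum_xP(x)I(a,x)$ and $R^*(P)=\min_aR_P(a)$. A learning algorithm $\mu$ maps a sample $X$ to a random classifier $\mu X\in A$ with finitely many possible values, so all our algorithms are *proper*. The optimal rate at noise level $\tau$ is

$$\mathcal E_\ell(\tau)=\inf_\mu\ \sup_{P:\,R^*(P)\leqslant\tau}\bigl(\mathsf E R_P(\mu X)-R^*(P)\bigr),\qquad X\sim P^\ell .$$

We call $\mathcal E_\ell(0)$ the *realizable rate*. The signs $\lesssim$ and $\asymp$ hide absolute constants. For a binary class with at least three members and VC dimension $d\leqslant\ell$, it is known that

$$\sqrt{\frac{\tau d}{\ell}}+\frac d\ell\ \lesssim\ \mathcal E_\ell(\tau)\ \lesssim\ \sqrt{\frac{\tau d\ln(e/\tau)}{\ell}}+\frac{d\ln(e\ell/d)}{\ell};\tag{1}$$

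see Devroye et al. (1996, Chapter 14) and Hanneke et al. (2024, Theorem 1).

Hanneke et al. (2024) gave classes on which every proper algorithm needs the first logarithm. Mathiasen et al. (2026) attained the left side of (1) with an algorithm that leaves $A$. For $\tau=0$, Bousquet et al. (2020) related the second logarithm to the dual Helly number. These results do not say where a given class lies between the two sides of (1), and they do not cover general binary losses.

The combinatorial theory of overfitting (Vorontsov, 2010; Vorontsov and Ivahnenko, 2011) looks for bounds that are tight for the given set of classifiers. Our starting point is a manuscript in that theory, cited as SB. It compares each classifier with a source of the splitting and connectivity (SC) graph, and it uses the resulting bound, evaluated on the training sample, to select features. This raises the question of how much of the difficulty of learning the sources account for.

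We answer it through the optimism, which depends on the sources alone. Our main result, Theorem 7, states that for every nondegenerate set of classifiers the optimal rate is, up to constant factors, the optimism plus the realizable rate. We take the realizable rate as given and do not compute it. Proofs are in the Appendix.

## 1 Sources-based bounds

A sample is a finite list of objects, in which repetitions are treated as different objects. Put

$$n(a,X)=\sum_{x\in X}I(a,x),\quad \nu(a,X)=\frac{n(a,X)}{|X|},\quad m(X)=\min_an(a,X),\quad \nu^*(X)=\frac{m(X)}{|X|}.$$

For a distribution $G$ on $A$, the symbols $I(G,x)$, $n(G,X)$ and $\nu(G,X)$ denote averages over $G$. The vertices of the SC-graph of a sample are the error vectors of the classifiers on it. By a *source* we mean a vertex whose set of errors is minimal under inclusion.

Let $\mathbb X$ be a sample of $L$ objects, and let $X_j$ be a uniformly random subsample of size $j$. The *optimism* of $\mathbb X$ is

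$$\omega_j(\mathbb X)=\nu^*(\mathbb X)-\mathsf E\,\nu^*(X_j).$$

Below every classifier lies a source that is no worse on any subsample, so $\omega_j$ depends only on the sources. The expectation of a minimum is at most the minimum of the expectations. Applying this to nested subsamples gives $\omega_1\geqslant\omega_2\geqslant\dots\geqslant\omega_L=0$.

The optimism involves only minimal training errors. We connect it to test errors by an inequality for one step of exponential weighting.

**Lemma 1** *Let $G$ be a finitely supported distribution on $A$ and let $x$ be an object. Put $\psi=-\ln\sum_aG(a)e^{-I(a,x)}$ and $G'(a)=G(a)e^{\psi-I(a,x)}$. Then*

$$I(G,x)+3I(G',x)\leqslant4\psi.\tag{2}$$

Here $I(G,x)$ is a test error and $I(G',x)$ is a training error. The terms $\psi$ telescope, as in the analysis of progressive mixtures (Catoni, 2004). Asymptotic relations of this kind appear in Watanabe (2010). The lemma yields a bound for empirical risk minimization (ERM).

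**Theorem 2** *Suppose $A$ has $D$ distinct error vectors on $\mathbb X$. Split $\mathbb X$ uniformly at random into a training sample $X$ of size $\ell\geqslant2$ and a test sample $\bar X$ of size $k\geqslant1$, and put $h=\lfloor\ell/2\rfloor$. Let $\mu$ be any ERM, possibly one that breaks ties pessimistically using $\bar X$. Then*

$$\frac Lk\,\omega_\ell(\mathbb X)\ \leqslant\ \mathsf E\bigl[\nu(\mu X,\bar X)-\nu(\mu X,X)\bigr]\ \leqslant\ \frac Lk\Bigl(7\,\mathsf E\,\omega_h(X)+\frac{8\ln D}{\ell}\Bigr).\tag{3}$$

The quantity $\omega_h(X)$ is computed from the sources of the training sample alone. It is close in spirit to the resampling penalties of Arlot (2009).

The term $\ln D$ can make (3) useless even when $A$ is easy to learn. To remove it, we first show that the optimism controls how many sources are needed to approximate the lower layers of the SC-graph. Let $X_B$ keep each object of $X$ independently with probability $1/2$, and put $\gamma(X)=m(X)-2\,\mathsf E\,m(X_B)\geqslant0$.

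**Lemma 3** *Let $j\geqslant0$ be an integer and $w=j+\gamma(X)$. There is a set $N_j$ of at most $4^{w+1}$ sources of the SC-graph of $X$ such that every classifier with at most $m(X)+j$ errors on $X$ is within Hamming distance $12w$ of a member of $N_j$.*

This is a form of Sudakov minoration for Bernoulli processes (Talagrand, 1993), and we include a direct proof. It lets an algorithm guess, approximately, which training objects the best classifier gets right.

**Theorem 4** *Let $L\geqslant6$ and $r=\lfloor L/6\rfloor$. Suppose an algorithm $\mu_0$, given $L$ examples, has expected risk at most $\rho$ whenever $R^*(P)=0$. Then there is an algorithm $\mu$ such that for every sample $\mathbb X$, listed in uniformly random order as $x_1,\dots,x_L$,*

$$\mathsf E\,I\bigl(\mu(x_1,\dots,x_{L-1}),x_L\bigr)\ \leqslant\ \nu^*(\mathbb X)+C\Bigl(\omega_r(\mathbb X)+\rho+\frac1L\Bigr),\tag{4}$$

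*where $C$ is an absolute constant.*

No bound on $D$ or on a VC dimension is assumed. The plan of running a realizable learner on guessed clean data and then selecting among its outputs follows Hopkins et al. (2022). Here the optimism pays for both the guessing and the selection.

## 2 Optimal rate of proper learning

For $X\sim P^\ell$ put

$$M_\ell(P)=\mathsf E\,\nu^*(X),\qquad W_\ell(P)=R^*(P)-M_\ell(P)\geqslant0,\qquad W_\ell(\tau)=\sup_{P:\,R^*(P)\leqslant\tau}W_\ell(P).$$

We call $W_\ell(P)$ the optimism of $P$. It is the mean of the excess empirical risk studied by Boucheron and Massart (2011), and its definition involves no learning algorithm. Averaging (4) over $\mathbb X\sim P^L$ gives the following.

**Corollary 5** *For every $P$, the algorithm of Theorem 4 satisfies*

$$\mathsf E R_P(\mu X)-R^*(P)\leqslant C\bigl(W_r(P)+\rho+1/L\bigr),\qquad X\sim P^{L-1}.\tag{5}$$

*Moreover, for $\mathbb X\sim P^L$,*

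$$\mathsf E\,\omega_r(\mathbb X)\leqslant W_r(P)\leqslant(C+1)\,\mathsf E\,\omega_r(\mathbb X)+C(\rho+1/L).\tag{6}$$

Thus the optimism of $P$ is comparable to the mean of an observable statistic, up to the realizable rate and $1/L$.

Many distribution-dependent upper bounds are known, such as local Rademacher complexities (Koltchinskii, 2006). The optimism also gives a lower bound.

**Theorem 6** *Let $K\geqslant1$ and $1\leqslant\ell\leqslant KN$. For every set of classifiers and every $\tau\in[0,1]$,*

$$W_N(\tau)\lesssim K^2\Bigl(\mathcal E_\ell(\tau)+\sqrt{\tau/N}\Bigr).$$

Shalev-Shwartz et al. (2010) showed that learnability forces the optimism to vanish. Their estimate uses the learner on fewer than $\sqrt N$ examples and does not track the noise level.

Call $A$ *nondegenerate* if there are objects $x_0,x_1,x_2$ such that some classifier is correct on $x_0,x_1$, some classifier is correct on $x_0,x_2$, and none is correct on all three. In classification with any label set, it suffices that two classifiers agree at one input and disagree at another. Every binary class with at least three members has such a pair.

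**Theorem 7** *For every nondegenerate set of classifiers, every $\ell\geqslant1$ and every $\tau\in[0,1]$,*

$$\mathcal E_\ell(\tau)\ \asymp\ W_\ell(\tau)+\mathcal E_\ell(0).\tag{7}$$

*A single algorithm attains this rate for all $\tau$. Without nondegeneracy, (7) holds after $\sqrt{\tau/\ell}+1/\ell$ is added to both sides.*

When the noise is not very small, the realizable term is negligible and ERM is enough.

**Corollary 8** *There is an absolute constant $C_0$ with the following property. Let $A$ be a binary class with at least three members and VC dimension $d\leqslant\ell$, and let $C_0\,d\ln^2(2e\ell/d)/\ell\leqslant\tau\leqslant1$. Then for every ERM $\mu$,*

$$\mathcal E_\ell(\tau)\asymp W_\ell(\tau)\asymp\sup_P\bigl(\mathsf E R_P(\mu X)-R^*(P)\bigr)\asymp\sup_P\mathsf E\bigl[R_P(\mu X)-\nu(\mu X,X)\bigr],$$

*where the suprema are over $R^*(P)\leqslant\tau$.*

In this range, the worst expected overfitting of ERM has the same order as the excess risk that no proper algorithm can avoid, for each class separately.

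## 3 Linear classifiers and singletons

**Linear classifiers.** Let the objects be pairs $(x,y)\in\mathbb R^d\times\{-1,+1\}$, and let the classifier with weights $w$ err when $y\langle w,x\rangle\leqslant0$. On separable data the maximum margin classifier is determined by at most $d$ objects, so it has $\rho\leqslant d/(L+1)$ (Vapnik and Chervonenkis, 1974). Theorem 4 therefore gives an algorithm that returns a single linear classifier and whose leave-one-out error on any sample is at most

$$\nu^*(\mathbb X)+O\bigl(\omega_r(\mathbb X)+d/L\bigr).$$

**A criterion for feature sets.** Let $A$ be a binary class of VC dimension $d$, with $1\leqslant d\leqslant\ell$ and $\ell\geqslant2$. Apply (3) to $\mathbb X\sim P^{2\ell}$ and bound $D$ by Sauer's lemma. For every ERM,

$$\mathsf E R_P(\mu X)\leqslant\mathsf E\bigl[\nu^*(X)+14\,\omega_h(X)\bigr]+\frac{16\,d\ln(2e\ell/d)}{\ell}.\tag{8}$$

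The bracket has the form of the criterion in SB: the least training error plus a penalty obtained from splits of the training sample. Inequality (8) justifies this penalty in expectation for each fixed feature set.

**Singletons.** The VC dimension and the realizable rate together do not determine the rate with noise. Take the $q$ classifiers on $\{1,\dots,q\}$ that label exactly one point by $+1$. The VC dimension is one. For $q\geqslant3$ and $\ell\geqslant q\ln q$ the realizable rate is of order $(\ln q)/\ell$; the lower bound is in Bousquet et al. (2020, Section 4). Let $\ell$ be large and $\tau=\ell^{-1/2}$.

- For $q=\lceil\ell^{1/2}\rceil$, take the uniform distribution on negative examples. Then $m(X)$ is the least load of $q$ bins that receive $\ell$ balls. The standard estimate for this load, with (1) and (7), gives $\mathcal E_\ell(\tau)\asymp\sqrt{\tau\ln\ell/\ell}$. This is the example of Hanneke et al. (2024).
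- For $q=\lceil\ell^{3/4}\rceil$, use the bound $W_\ell(\tau)\leqslant1/q+3\sqrt{\tau/\ell}$ from Section 4.6. With (1) and (7), it gives $\mathcal E_\ell(\tau)\asymp\sqrt{\tau/\ell}$.

Both classes have realizable rate of order $(\ln\ell)/\ell$.

## 4 Appendix

### 4.1 Proof of the bound for ERM.

**Proof of Lemma 1.** Let $p=I(G,x)$ and $p(u)=pe^{-u}/(1-p+pe^{-u})$. Then $p(0)=p$, $p(1)=I(G',x)$ and $\psi=\int_0^1p(u)\,du$. The function $f(u)=-p'(u)=p(u)(1-p(u))$ satisfies $|f'|\leqslant f$, so $f(1-u)\leqslant3f(u)$ on $[0,1]$. Hence

$$p(0)-\psi=\int_0^1uf(1-u)\,du\leqslant3\int_0^1uf(u)\,du=3\bigl(\psi-p(1)\bigr).\qquad\blacksquare$$

**Proof of Theorem 2.** Keep one classifier for each error vector. Write $\nu^*=\nu^*(\mathbb X)$, $\omega_j=\omega_j(\mathbb X)$ and $\Delta(a)=\nu(a,\mathbb X)-\nu^*\geqslant0$. The middle term of (3) equals

$$\frac Lk\,\mathsf E\bigl[\nu(\mu X,\mathbb X)-\nu(\mu X,X)\bigr]=\frac Lk\bigl(\mathsf E\Delta(\mu X)+\omega_\ell\bigr).$$

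This proves the lower bound.

For the upper bound, order $\mathbb X$ at random, let $X_t$ be its first $t$ objects, and take $X=X_\ell$. For $h\leqslant t\leqslant\ell$ put

$$\pi_t(a)=e^{(t-h)\Delta(a)/4},\qquad F_t=-\ln\sum_a\pi_t(a)e^{-n(a,X_t)}.$$

Fix $h\leqslant t<\ell$. Let $G$ be the distribution proportional to $\pi_{t+1}(a)e^{-n(a,X_t)}$. Define $\psi$ and $G'$ by Lemma 1 with $x=x_{t+1}$. By Jensen's inequality,

$$F_{t+1}-F_t=\psi+\ln\sum_aG(a)e^{-\Delta(a)/4}\geqslant\psi-\tfrac14\bigl(\nu(G,\mathbb X)-\nu^*\bigr).$$

We bound the expectations of the two errors in (2) from below. The distribution $G'$ does not depend on the order of $X_{t+1}$, so

$$\mathsf E I(G',x_{t+1})=\mathsf E\,\nu(G',X_{t+1})\geqslant\nu^*-\omega_h.$$

The distribution $G$ minimizes $n(\tilde G,X_t)+\sum_a\tilde G(a)\ln\bigl(\tilde G(a)/\pi_{t+1}(a)\bigr)$ over all distributions $\tilde G$. Take for $\tilde G$ an independent copy of $G$. The second terms have equal expectations, so $\mathsf E\,\nu(G,X_t)\leqslant\mathsf E\,\nu(G,\mathbb X)$. Since $\nu(G,\mathbb X)$ is a weighted average of the errors on $X_t$ and on its complement,

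$$\mathsf E I(G,x_{t+1})=\mathsf E\,\nu(G,\mathbb X\setminus X_t)\geqslant\mathsf E\,\nu(G,\mathbb X).$$

Lemma 1 now gives $\mathsf E(F_{t+1}-F_t)\geqslant\nu^*-\frac34\omega_h$.

At the two ends we have $F_h\geqslant m(X_h)-\ln D$ and $F_\ell\leqslant m(X)-\frac{\ell-h}4\Delta(\mu X)$. Therefore

$$h(\nu^*-\omega_h)-\ln D+(\ell-h)\bigl(\nu^*-\tfrac34\omega_h\bigr)\leqslant\ell(\nu^*-\omega_\ell)-\tfrac{\ell-h}4\,\mathsf E\Delta(\mu X).$$

This rearranges to

$$\tfrac{\ell-h}4\bigl(\mathsf E\Delta(\mu X)+\omega_h\bigr)\leqslant\ell(\omega_h-\omega_\ell)+\ln D.$$

Since $\ell-h\geqslant\ell/2$, we get $\mathsf E\Delta(\mu X)+\omega_\ell\leqslant7(\omega_h-\omega_\ell)+8\ln D/\ell$. Finally, $\omega_h-\omega_\ell=\mathsf E\,\omega_h(X)$. ■

### 4.2 Covering the lower layers by sources.

**Proof of Lemma 3.** Among the sources with at most $m(X)+j$ errors, choose a maximal set $N_j$ with pairwise distances greater than $11w$. A classifier with at most $m(X)+j$ errors is within distance $j\leqslant w$ of a source below it, and hence within $12w$ of $N_j$. It remains to bound $|N_j|$.

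Put $\sigma_x=-1$ for $x\in X_B$ and $\sigma_x=1$ otherwise. For an error vector $s\in N_j$,

$$\langle s,\sigma\rangle=n(s,X)-2n(s,X_B)\leqslant m(X)+j-2m(X_B).$$

Thus $\mathsf E\max_s\langle s,\sigma\rangle\leqslant w$. Let $G_\sigma$ be the distribution on $N_j$ proportional to $2^{\langle s,\sigma\rangle}$, and let $p_x=I(G_\sigma,x)$. Then $\sum_x\mathsf E\,\sigma_xp_x\leqslant w$.

Fix all signs except $\sigma_x$, and let $p^\pm$ be the two values of $p_x$. They satisfy $p^+(1-p^-)=4p^-(1-p^+)$, so

$$p^+-p^-=\tfrac34\,p^+(1-p^-)\geqslant\tfrac34\,p^\pm(1-p^\pm).$$

It follows that $\mathsf E\,\sigma_xp_x\geqslant\frac38\mathsf E\,p_x(1-p_x)$. Two independent draws from the same $G_\sigma$ are therefore at expected distance $2\sum_x\mathsf E\,p_x(1-p_x)\leqslant16w/3$. By the separation of $N_j$, they coincide with probability at least $1/2$. Hence $\mathsf E\max_sG_\sigma(s)\geqslant1/2$.

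The entropy of $G_\sigma$ in bits is at most $1+(1-\max_sG_\sigma(s))\log_2|N_j|$. It also equals $\log_2\sum_s2^{\langle s,\sigma\rangle}-\sum_x\sigma_xp_x$, whose expectation is at least $\log_2|N_j|-w$ by the inequality of arithmetic and geometric means. So $\log_2|N_j|-w\leqslant1+\frac12\log_2|N_j|$, as required. ■

### 4.3 Proof of the bound for arbitrary sets of classifiers.

We first turn $\mu_0$ into a leave-one-out learner by resampling. Related conversions appear in Asilis et al. (2024).

**Lemma 9** *There is an algorithm $\lambda$ that ignores the order of its input and satisfies, for every sample $T$ with $|T|\leqslant L$ and $m(T)=0$,*

$$\sum_{x\in T}\lambda(T\setminus x,\,x)\leqslant b,\qquad b=11L\rho+1.$$

*Here $\lambda(U,x)$ is the probability that the output of $\lambda$ on $U$ errs on $x$.*

**Proof.** On the empty sample, return a fixed classifier. Otherwise choose $z\in U$ uniformly. Let $P_{U,z}$ give mass $1/(2L)$ to every other member of $U$ and the remaining mass to $z$. Run $\mu_0$ on $L$ independent draws from $P_{U,z}$.

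The claim is trivial for $|T|\leqslant1$. For $|T|\geqslant2$ and $x\ne z$ we have $P_{T\setminus x,z}\leqslant(1+1/L)P_{T,z}$, because $P_{T,z}(z)\geqslant1/2$. Therefore

$$\sum_{x\in T}\lambda(T\setminus x,x)\leqslant\frac e{|T|-1}\sum_{z\in T}\sum_{x\ne z}\mathsf E_{X\sim P_{T,z}^L}I(\mu_0X,x)\leqslant\frac{e|T|}{|T|-1}\,2L\rho\leqslant11L\rho.\qquad\blacksquare$$

**Algorithm 4.1** Learning from approximate sources.

**Require:** objects $x_1,\dots,x_{L-1}$; algorithm $\lambda$;
**Ensure:** a classifier from $A$;

1. put $X=(x_1,\dots,x_{4r})$ and $Y_t=(x_{4r+1},\dots,x_{4r+t})$;
2. construct the sets $N_0,\dots,N_{4r}$ of Lemma 3 for $X$;
3. let $\pi$ be the law of the classifier produced by the following experiment:
   - draw $j\in\{0,\dots,4r\}$ with probability proportional to $2^{-j}$, and draw $s\in N_j$ uniformly;
   - draw a uniformly random subset $B\subseteq\{1,\dots,4r\}$ and a uniform $t\in\{2r,\dots,4r-1\}$;
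   - run $\lambda$ on the objects $x_i$ with $i\in B$, $i\leqslant t$ and $I(s,x_i)=0$;
4. draw $t\in\{r,\dots,2r-1\}$ uniformly;
5. return a draw from the distribution $G_t$ proportional to $\pi(a)e^{-n(a,Y_t)}$.

**Proof of Theorem 4.** Let $\mu$ be Algorithm 4.1. Fix a classifier $a^*$ with the fewest errors on $\mathbb X$, and call an object *clean* if $a^*$ is correct on it. Write $\nu^*=\nu^*(\mathbb X)$ and $\omega=\omega_r(\mathbb X)$.

*Step 1: the prior has a good component.* Put $j^*=n(a^*,X)-m(X)$ and

$$w=j^*+\gamma(X)=2\,\mathsf E_B\bigl[n(a^*,X_B)-m(X_B)\bigr].$$

Given $|B|=i\geqslant1$, the sample $X_B$ is a uniform subsample of $\mathbb X$, so the bracket has mean $i\,\omega_i(\mathbb X)$. This is at most $i\omega$ for $i\geqslant r$, and at most $r$ otherwise. Chebyshev's inequality gives $\mathsf P[|B|<r]\leqslant1/r$. Hence

$$\mathsf E w\leqslant4r\omega+2.\tag{9}$$

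By Lemma 3, some $s^*\in N_{j^*}$ differs from $a^*$ on a set $J$ of at most $12w$ positions of $X$. Choose $s^*$ as a function of $X$. In line 3, the event $\{j=j^*,\ s=s^*,\ B\cap J=\varnothing\}$ has probability at least

$$2^{-j^*-1}\,4^{-w-1}\,2^{-12w}\geqslant e^{-11w-3}.$$

Let $\pi^*$ be the law of the output of that experiment conditioned on this event. Then $\pi\geqslant e^{-11w-3}\pi^*$. On this event the input of $\lambda$ is

$$U_t=(x_i:\ i\in B,\ i\leqslant t,\ x_i\text{ is clean}).$$

*Step 2: this component makes few errors on clean objects.* Conditioning on $B\cap J=\varnothing$ biases $U_t$, so we need an exponential moment. We obtain it by the forward and reverse martingale method of Aden-Ali et al. (2023).

For the moment let $B$ be unconditioned, and put

$$Z=\frac1{2r}\sum_{t=2r}^{4r-1}\ \sum_{i>4r,\ x_i\text{ clean}}\lambda(U_t,x_i),\qquad \xi_t=[t+1\in B]\,[x_{t+1}\text{ is clean}]\,\lambda(U_t,x_{t+1}).$$

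Mark each of the first $4r$ objects by whether its position belongs to $B$. Condition on the unordered collection of the first $t+1$ objects with their marks, and on all later objects and marks. This determines $\xi_{t+1},\dots,\xi_{4r-1}$. By Lemma 9, the conditional mean of $\xi_t$ is at most $b/(t+1)\leqslant b/(2r)$. Using $e^\xi\leqslant1+(e-1)\xi$ and integrating out $\xi_{2r},\xi_{2r+1},\dots$ in turn, we obtain

$$\mathsf E\exp\Bigl(\sum_t\xi_t\Bigr)\leqslant e^{(e-1)b}.$$

Let $\bar\xi_t$ be the mean of $\xi_t$ given the first $t$ objects and their marks. Since $e^{-\xi}\leqslant1-(1-e^{-1})\xi$, integrating in the opposite order gives

$$\mathsf E\exp\Bigl(\sum_t\bigl((1-e^{-1})\bar\xi_t-\xi_t\bigr)\Bigr)\leqslant1.$$

Explicitly,

$$\bar\xi_t=\frac1{2(L-t)}\sum_{i>t,\ x_i\text{ clean}}\lambda(U_t,x_i).$$

Since $L\leqslant11r$, it follows that $\sum_t\bar\xi_t\geqslant rZ/L\geqslant Z/11$. The Cauchy–Schwarz inequality and $(1-e^{-1})/22>1/35$ now give $\mathsf E\,e^{Z/35}\leqslant e^b$.

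For a fixed order of $\mathbb X$ put

$$Z^*=\mathsf E_B[Z\mid B\cap J=\varnothing]=\sum_{i>4r,\ x_i\text{ clean}}I(\pi^*,x_i).$$

The conditioning event has probability $2^{-|J|}$, so $Z^*/35\leqslant|J|\ln2+\ln\mathsf E_B\,e^{Z/35}$ by Jensen's inequality. Averaging over the order and applying Jensen's inequality again,

$$\mathsf E Z^*\leqslant35\,(9\,\mathsf Ew+b).\tag{10}$$

*Step 3: selection.* Put $F_t=-\ln\sum_a\pi(a)e^{-n(a,Y_t)}$. Then $F_r\geqslant m(Y_r)$, and

$$F_{2r}\leqslant11w+3+n(\pi^*,Y_{2r})\leqslant11w+3+n(a^*,Y_{2r})+Z^*.$$

Consequently $\mathsf E(F_{2r}-F_r)\leqslant r(\nu^*+\omega)+11\,\mathsf Ew+3+\mathsf EZ^*$.

Let $r\leqslant t<2r$ and $y=x_{4r+t+1}$. By symmetry, $\mathsf EI(G_t,x_L)=\mathsf EI(G_t,y)$ and

$$\mathsf EI(G_{t+1},y)=\mathsf E\,\nu(G_{t+1},Y_{t+1})\geqslant\mathsf E\,\nu^*(Y_{t+1})\geqslant\nu^*-\omega.$$

Apply Lemma 1 to $G_t$ and $y$, for which $\psi=F_{t+1}-F_t$, and average over $t$. The left side of (4) is at most

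$$\frac4r\,\mathsf E(F_{2r}-F_r)-3(\nu^*-\omega)\leqslant\nu^*+7\omega+\frac4r\bigl(11\,\mathsf Ew+3+\mathsf EZ^*\bigr).$$

Substituting (9), (10), $b=11L\rho+1$ and $1/r\leqslant11/L$ proves (4). ■

**Proof of Corollary 5.** For $\mathbb X\sim P^L$ we have $\mathsf E\,\omega_r(\mathbb X)=M_L-M_r$. Thus (4) gives

$$M_L\leqslant R^*(P)\leqslant\mathsf ER_P(\mu X)\leqslant M_L+C\,(M_L-M_r+\rho+1/L).$$

Both (5) and (6) follow, since $W_r(P)=R^*(P)-M_r$. ■

### 4.4 Proof of the lower bound.

**Proof of Theorem 6.** Fix a distribution $Q$. The right side of the claimed inequality is nondecreasing in $\tau$, so it suffices to bound $W_N(Q)$ with $\tau=R^*(Q)$.

If $\tau\leqslant4/N$, then $W_N(Q)\leqslant\tau\leqslant2\sqrt{\tau/N}$. Otherwise $N>4$. If in addition $\tau>1-N^{-1/2}$, mix $Q$ with a point mass of weight $N^{-1/2}$ at an object on which some classifier is correct. The new least risk is at most $1-N^{-1/2}$. Each of $R^*$ and $M_N$ changes by at most $N^{-1/2}\leqslant\sqrt{2\tau/N}$. We may therefore assume

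$$4/N<\tau\leqslant1-N^{-1/2}.$$

Define $R_H(a)$ and $R^*(H)$ by the same formulas for all nonnegative finitely supported measures $H$. As a minimum of linear functions, $R^*$ is concave, homogeneous and superadditive.

Draw $z_1,\dots,z_N$ from $Q$ and standard exponential weights $v_1,\dots,v_N$, all independently. Put

$$H=\frac1N\sum_iv_i\delta_{z_i}.$$

Up to normalization, this is the Bayesian bootstrap of Rubin (1981). Given these variables, draw independent Poisson counts $g_i$ with means $2Kv_i$. An observer sees all the counts, and sees $z_i$ whenever $g_i\geqslant1$. Let $\bar H$ be the conditional mean of $H$ given this observation. We bound the quantity

$$\Gamma=\mathsf ER^*(\bar H)-\mathsf ER^*(H)$$

from both sides.

*Step 1: $\Gamma\geqslant W_N(Q)/(27K^2)$.* Put $p=1/(2K+1)\leqslant1/3$. Direct integration gives $\mathsf P[g_i=j]=p(1-p)^j$ and $\mathsf E[v_i\mid g_i=j]=p(j+1)$. Hence

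$$\bar H=\frac1N\sum_{i:\,g_i\geqslant1}p(g_i+1)\,\delta_{z_i}+\frac1N\sum_{i:\,g_i=0}p\,Q.\tag{11}$$

The same law of counts can be produced by rounding the weights. Put $\kappa=-\ln(1-p)$, $\theta=p/\kappa<1$ and $g_i'=\lfloor v_i/\kappa\rfloor$. Then $(g',z)$ has the same law as $(g,z)$. Let $\tilde H$ be expression (11) with $g'$ in place of $g$, so that $\tilde H$ has the law of $\bar H$.

Let $u_j=\mathsf E[v_i\mid g_i'=j]$. The exponential law is memoryless, so $u_j=u_0+\kappa j$. From $\mathsf Ev_i=1$ we get $u_0=1-\kappa(1-p)/p$. Therefore

$$\theta u_j+(1-\theta)=p(j+1)\qquad(j\geqslant0).\tag{12}$$

Let $H'$ be the conditional mean of $H$ given all $g_i'$ and those $z_i$ with $g_i'\geqslant1$. Let $H''$ be its conditional mean given only the set $\{i:g_i'\geqslant1\}$ and the corresponding $z_i$. An index with $g_i'=j\geqslant1$ contributes $u_j\delta_{z_i}/N$ to $H'$ and $(1+\kappa)\delta_{z_i}/N$ to $H''$. An index with $g_i'=0$ contributes $u_0Q/N$ to both. Since $u_0\leqslant1+\kappa$, identity (12) gives

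$$\tilde H=\theta H'+\frac{1-\theta}{1+\kappa}\,H''+\zeta Q$$

for a random coefficient $\zeta\geqslant0$.

Each of the measures $\tilde H$, $H'$, $H''$ and $Q$ has expected total mass one. Using $\kappa-p\geqslant p^2/2$ and $\kappa\leqslant1/2$, we find

$$\eta:=\mathsf E\zeta=1-\theta-\frac{1-\theta}{1+\kappa}=\frac{\kappa-p}{1+\kappa}\geqslant\frac{p^2}3\geqslant\frac1{27K^2}.$$

Superadditivity and Jensen's inequality give $\mathsf ER^*(\bar H)\geqslant(1-\eta)\,\mathsf ER^*(H)+\eta\tau$. Jensen's inequality over the weights gives $\mathsf ER^*(H)\leqslant M_N(Q)$. So

$$\Gamma\geqslant\eta\bigl(\tau-\mathsf ER^*(H)\bigr)\geqslant\eta\,W_N(Q).$$

*Step 2: $\Gamma\leqslant\mathcal E_\ell(\tau)+27\sqrt{\tau/N}$.* Let $\mu$ have expected excess risk at most $\varepsilon$ on all distributions with least risk at most $\tau$. We first turn $H$ into such a distribution, and then let the observer simulate $\mu$ on it.

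Let $a^*$ be optimal for $Q$. For $c\in\{0,1\}$ put $\mathcal Z_c=\{x:I(a^*,x)=c\}$ and $\tau_c=Q(\mathcal Z_c)$, so $\tau_1=\tau$. Let $P_c$ be the normalized restriction of $H$ to $\mathcal Z_c$, or that of $Q$ if $H(\mathcal Z_c)=0$. Then $P=\tau_0P_0+\tau_1P_1$ satisfies $R^*(P)\leqslant R_P(a^*)=\tau$. With $|H|$ denoting total mass,

$$H-|H|\,P=\chi\,(P_1-P_0),\qquad \chi=\frac1N\sum_iv_i\bigl(I(a^*,z_i)-\tau\bigr).$$

Thus the risks under $H$ and $|H|P$ differ by at most $|\chi|$. Also $\mathsf E\chi^2\leqslant2\tau/N$ and $\mathsf E|H|=1$. If $X\sim P^\ell$ given $(z,v)$, it follows that

$$\mathsf ER_H(\mu X)\leqslant\mathsf ER^*(H)+\varepsilon+2\sqrt{2\tau/N}.\tag{13}$$

Couple $X$ with the counts as follows. For each $c$, draw an infinite sequence of independent indices $i$ with $z_i\in\mathcal Z_c$, with probabilities proportional to $v_i$. Draw $T_c$ from the Poisson law with mean $2KN\,H(\mathcal Z_c)$, and let $g_i$ count the occurrences of $i$ among the first $T_c$ terms. These counts have the required law.

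Next draw $\ell$ independent labels, each equal to $c$ with probability $\tau_c$, and let $\ell_c$ of them equal $c$. For each label $c$, append to $X$ the object indexed by the next term of sequence $c$. If $H(\mathcal Z_c)=0$, draw this object from $P_c$ instead. Given $(z,v)$, the sample $X$ has law $P^\ell$.

Put $a'=\mu X$ if $\ell_c\leqslant T_c$ for both $c$. Otherwise declare a failure and put $a'=a^*$. The classifier $a'$ is determined by the observation, the order of the counted indices, the labels and the randomness of $\mu$. Given the observation, the last three are independent of $(z,v)$. Hence

$$\mathsf ER^*(\bar H)\leqslant\mathsf ER_{\bar H}(a')=\mathsf ER_H(a')\leqslant\mathsf ER_H(\mu X)+\tau\,\mathsf P[\text{failure}]+\sqrt{2\tau/N}.$$

In the last inequality we used that $R_H(a^*)$ has mean $\tau$ and variance at most $2\tau/N$.

We have $T_c=\sum_ig_i[z_i\in\mathcal Z_c]$, where $\mathsf Eg_i=2K$ and $\mathsf Eg_i^2\leqslant10K^2$. So $T_c-\ell_c$ has mean at least $KN\tau_c$ and variance at most $11K^2N\tau_c$. By Chebyshev's inequality and our range of $\tau$,

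$$\tau\,\mathsf P[\text{failure}]\leqslant\frac{11}N+\frac{11\tau}{N(1-\tau)}\leqslant22\sqrt{\tau/N}.$$

Together with (13) this gives $\Gamma\leqslant\varepsilon+27\sqrt{\tau/N}$. Let $\varepsilon$ decrease to $\mathcal E_\ell(\tau)$ and combine with Step 1. ■

### 4.5 Proof of the optimal rate.

The remainder terms are absorbed by the standard two-point argument.

**Lemma 10** *If $A$ is nondegenerate, then $\mathcal E_\ell(\tau)\gtrsim\sqrt{\tau/\ell}+1/\ell$ for all $\tau\in[0,1]$.*

**Proof.** Put $u=\min(\tau,1/8)$ and define $\beta$ by $\sqrt{u+\beta}=\sqrt u+1/(8\sqrt\ell)$. Then $\beta\leqslant1/8$ and $\beta\asymp\sqrt{\tau/\ell}+1/\ell$. Let $P_1$ give the objects $x_0,x_1,x_2$ masses $1-2u-\beta$, $u+\beta$, $u$. Let $P_2$ exchange the last two masses. Both distributions have least risk $u$.

Every classifier errs on one of the three objects, so its two excess risks sum to at least $\beta$. For any algorithm, the two expected excess risks therefore sum to at least

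$$\beta\sum_X\min\bigl(P_1^\ell(X),P_2^\ell(X)\bigr)\geqslant\frac\beta2\Bigl(\sum_x\sqrt{P_1(x)P_2(x)}\Bigr)^{2\ell}=\frac\beta2\Bigl(1-\frac1{64\ell}\Bigr)^{2\ell}\geqslant\frac{2\beta}5.\qquad\blacksquare$$

**Proof of Theorem 7.** Clearly $\mathcal E_\ell(0)\leqslant\mathcal E_\ell(\tau)$. Theorem 6 gives $W_\ell(\tau)\lesssim\mathcal E_\ell(\tau)+\sqrt{\tau/\ell}$. With Lemma 10 in the nondegenerate case, this proves the lower bounds.

For the upper bounds we may assume $\ell\geqslant5$. For smaller $\ell$ they follow from $\mathcal E_\ell(\tau)\leqslant1$, again with Lemma 10 in the nondegenerate case. Take the algorithm of Theorem 4 with $L=\ell+1$ and $\rho=\mathcal E_L(0)+1/L$. It does not depend on $\tau$. Optimal rates do not increase with the sample size, so by (5) its expected excess risk at noise level $\tau$ is at most a constant times

$$W_r(\tau)+\mathcal E_\ell(0)+1/\ell,\qquad r=\lfloor(\ell+1)/6\rfloor.$$

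It remains to replace $r$ by $\ell$. Apply Theorem 6 with $N=r$ and $K=66$, and apply (5) with $L=6\ell+1$. This gives

$$W_r(\tau)\lesssim\mathcal E_{6\ell}(\tau)+\sqrt{\tau/\ell},\qquad \mathcal E_{6\ell}(\tau)\lesssim W_\ell(\tau)+\mathcal E_\ell(0)+1/\ell.$$

The statement for arbitrary $A$ follows. For nondegenerate $A$, Lemma 10 gives $\sqrt{\tau/\ell}\lesssim\mathcal E_{6\ell}(\tau)$ and $1/\ell\lesssim\mathcal E_\ell(0)$, which removes the remainder terms. ■

**Proof of Corollary 8.** Put $u=d\ln(2e\ell/d)/\ell$. We may take $C_0\geqslant1$, which forces $\ell\geqslant2$. By (8) and $\mathsf E\,\omega_h(X)\leqslant W_h(P)$,

$$\mathcal E_\ell(\tau)\leqslant\sup_P\bigl(\mathsf ER_P(\mu X)-R^*(P)\bigr)\leqslant\sup_P\mathsf E\bigl[R_P(\mu X)-\nu(\mu X,X)\bigr]\leqslant14W_h(\tau)+16u.$$

Theorem 6 with $K=3$ and Lemma 10 give $W_h(\tau)\lesssim\mathcal E_\ell(\tau)$. The assumption on $\tau$ and the left side of (1) give $u\lesssim C_0^{-1/2}\mathcal E_\ell(\tau)$. So all terms of the chain have the same order.

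Inequality (8) also gives $\mathcal E_\ell(0)\leqslant16u$. For large $C_0$ this term can be absorbed into the left side of (7), which leaves $\mathcal E_\ell(\tau)\asymp W_\ell(\tau)$. ■

### 4.6 Optimism of singletons.

Let $a_i$ label only the point $i$ by $+1$, and let $p_i^\pm=P(i,\pm1)$. Suppose $a_1$ is optimal and has risk $p_1^-+\sum_{i\ne1}p_i^+\leqslant\tau$. With hats denoting sample frequencies,

$$W_\ell(P)=\mathsf E\max\Bigl(0,\ \max_{i\ne1}\bigl[(\hat p_1^--\hat p_1^+)+(\hat p_i^+-\hat p_i^-)\bigr]\Bigr).$$

Discard sample objects at random so that $p_1^+$ becomes $\min(p_1^+,\tau)$ and each $p_i^-$ with $i\ne1$ becomes $\min(p_i^-,p_i^+)$, still dividing counts by $\ell$. This can only increase the brackets.

If $p_1^+\geqslant\tau$, every bracket now has nonpositive mean. Otherwise its mean is at most $1/q$, because $p_1^+-p_1^-=\max_i(p_i^+-p_i^-)\geqslant-1/q$. The first difference has variance at most $2\tau/\ell$, and the variances of the second differences sum to at most $2\tau/\ell$. Hence $W_\ell(P)\leqslant1/q+2\sqrt{2\tau/\ell}$. ■

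## References

I. Aden-Ali, Y. Cherapanamjeri, A. Shetty and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. *FOCS*, 2023.

S. Arlot. Model selection by resampling penalization. *Electronic Journal of Statistics*, 3:557–624, 2009.

J. Asilis, S. Devic, S. Dughmi, V. Sharan and S.-H. Teng. Regularization and optimal multiclass learning. *COLT*, 2024.

S. Boucheron and P. Massart. A high-dimensional Wilks phenomenon. *Probability Theory and Related Fields*, 150:405–433, 2011.

O. Bousquet, S. Hanneke, S. Moran and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. *COLT*, 2020. arXiv:2005.11818.

O. Catoni. *Statistical Learning Theory and Stochastic Optimization*. Springer, 2004.

L. Devroye, L. Györfi and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

S. Hanneke, K. G. Larsen and N. Zhivotovskiy. Revisiting agnostic PAC learning. *FOCS*, 2024. arXiv:2407.19777.

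M. Hopkins, D. M. Kane, S. Lovett and G. Mahajan. Realizable learning is all you need. *COLT*, 2022.

M. E. Mathiasen, J. Qian and N. Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.

D. B. Rubin. The Bayesian bootstrap. *Annals of Statistics*, 9:130–134, 1981.

SB. Untitled manuscript with sections "Sources-based bound", "Overfitting bounds estimation with random walks" and "Compositions of linear classifiers".

S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Learnability, stability and uniform convergence. *Journal of Machine Learning Research*, 11:2635–2670, 2010.

M. Talagrand. Regularity of infinitely divisible processes. *Annals of Probability*, 21:362–432, 1993.

V. Vapnik and A. Chervonenkis. *Theory of Pattern Recognition*. Nauka, 1974.

K. V. Vorontsov. Exact combinatorial bounds on the probability of overfitting for empirical risk minimization. *Pattern Recognition and Image Analysis*, 20:269–285, 2010.

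K. Vorontsov and A. Ivahnenko. Tight combinatorial generalization bounds for threshold conjunction rules. *PReMI*, 2011.

S. Watanabe. Equations of states in singular statistical estimation. *Neural Networks*, 23:20–34, 2010.
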